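\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\ns}{{n^\star}}
\newcommand{\SRF}{\mathrm{SRF}}
\newcommand{\F}{\mathrm F}
\newcommand{\W}{\mathrm W}
\title{Snapshot Complexity of Super-Resolution\\ and Near-Optimality of Compressed ESPRIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many snapshots are needed to resolve $n$ frequencies from $\Omega+1$ Fourier measurements per snapshot in Gaussian white noise. Let $v_j$ be the one-snapshot stochastic Cram\'er--Rao bound for the $j$th frequency, and let $\delta_j$ be the distance from that frequency to its nearest neighbour, capped at $1/\Omega$. The answer is
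\[
 T_\star=\max_j v_j/\delta_j^2,
\]
up to a factor that is polynomial in $n\log\Omega$ and exponential in the size of the largest clump. Below this threshold no estimator resolves the frequencies. Above it, a polynomial-time variant of ESPRIT attains the Cram\'er--Rao bound of every frequency within a factor of the same form. The result holds at every noise level and every separation, and for every source covariance, singular or not. It also shows that correlation between sources can help. At a fixed noise level and large super-resolution factor $\SRF$, a clump of $n$ uncorrelated sources needs $\SRF^{4n-2}$ snapshots, whereas $\SRF^{2n+2\sqrt n}$ suffice for almost every source covariance.
\end{abstract}

\section{Introduction}

Estimating a few frequencies from repeated noisy Fourier measurements is the basic computation in direction finding with a uniform array~\cite{RK} and in imaging under varying illuminations~\cite{LYSPA}. With $\Omega=2M$ and $N=\Omega+1$, the data are
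\begin{equation}\label{eq:model}
 y_{k,t}=\sum_{j=1}^n a_{j,t}z_j^k+\eta_{k,t},\qquad z_j=e^{-2\pi i\omega_j},\qquad |k|\le M,\quad 1\le t\le T .
\end{equation}
The $\omega_j\in\T=\mathbb R/\mathbb Z$ are distinct, and the $\eta_{k,t}$ are i.i.d.\ $\mathcal N_\C(0,\sigma^2)$ with $\sigma>0$. In matrix form, $Y=\Phi A+E$ with $\Phi=(z_j^k)\in\C^{N\times n}$. We treat both standard amplitude models. In the \emph{fixed model}, $A$ is deterministic and $\Sigma:=AA^*/T$. In the \emph{Gaussian model}, the columns of $A$ are i.i.d.\ $\mathcal N_\C(0,\Sigma)$ and independent of $E$. Our only assumption on $\Sigma$ is that its diagonal is positive. The number $n$ is known, while $\Sigma$ and $\sigma$ are not. Put
\[
 \Delta=\min_{j\ne k}|\omega_j-\omega_k|_\T,\qquad \SRF=(\Omega\Delta)^{-1},\qquad
 \delta_j=\min\Bigl\{\Omega^{-1},\ \min_{k\ne j}|\omega_j-\omega_k|_\T\Bigr\}.
\]
An estimate \emph{resolves} the frequencies if its $n$ points can be labelled so that $|\widehat\omega_j-\omega_j|_\T<\delta_j/6$ for all $j$.

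The classical benchmark is the stochastic Cram\'er--Rao bound (CRB)~\cite{SN}. Let $\Pi$ be the orthogonal projection onto $\range\Phi$, let $\dot\Phi=(-2\pi ik\,z_j^k)$, and set
\begin{equation}\label{eq:B}
 K=\Phi\Sigma\Phi^*,\qquad R=K+\sigma^2I,\qquad B=\Sigma\Phi^*R^{-1/2}.
\end{equation}
The CRB for $\omega_j$ is $v_j/T$, where $v_j$ is the $j$th diagonal entry of
$\frac{\sigma^2}2\{\Re[(\dot\Phi^*(I-\Pi)\dot\Phi)\circ(BB^*)^{\top}]\}^{-1}$ and $\circ$ is the entrywise product. Equivalently,
\begin{equation}\label{eq:crb}
 \frac{\sigma^2}{2v_j}=\min\bigl\{\|(I-\Pi)\dot\Phi\diag(h)B\|_\F^2:\ h\in\mathbb R^n,\ h_j=1\bigr\}.
\end{equation}
We take \eqref{eq:crb} as the definition of $v_j$, also for singular $\Sigma$.

MODE and weighted subspace fitting attain the CRB as $T\to\infty$ with everything else fixed~\cite{SS,OVK}. Such limits do not say when the asymptotic regime begins, and this is the main question in super-resolution. Kaveh and Barabell~\cite{KB} approximated the threshold of MUSIC for two sources. Lee~\cite{Lee} and Smith~\cite{Smith} proposed to locate the resolution limit where the square root of the CRB equals the separation. In our notation this criterion predicts the threshold
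\begin{equation}\label{eq:Tstar}
 T_\star:=\max_j v_j/\delta_j^2 .
\end{equation}
The CRB is a local bound for unbiased estimators, so by itself it proves neither that $T_\star$ snapshots are necessary nor that they suffice.

For bounded noise, worst-case limits are known for one snapshot~\cite{BGY,LZ} and for amplitude matrices of full row rank~\cite{LYSPA}. The influence of the source phases is studied in~\cite{HLW,WLJC}. For random noise, the optimal decay $\Omega^{-3/2}$ has been proved for one snapshot with separated frequencies~\cite{DELZ,FLL}, and a block Hankel ESPRIT for unitary matrix-valued data is analysed in~\cite{FER}. The closest results to ours are the finite-sample bounds for multi-snapshot ESPRIT of Li, Zhu, Gao and Liao~\cite{LZGL}, Yang~\cite{Yang}, and Huang and Liu~\cite{HL}. The last of these has the best dependence on $\SRF$. It assumes $\Sigma\succeq\rho I$ with $\rho\,\sigma_{\min}(\Phi)^2\ge\sigma^2$, which fails at any fixed noise level once $\Delta$ is small. Yang also treats coherent sources, by spatial smoothing. None of these three bounds matches the CRB or reaches the threshold \eqref{eq:Tstar}.

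\subsection{Review of ESPRIT and main contribution}\label{sec:alg}

ESPRIT~\cite{RK} starts from the matrix $\widehat U$ of the $n$ leading left singular vectors of a data matrix. Writing $\uparrow$ and $\downarrow$ for deletion of the last and of the first row, it returns
\begin{equation}\label{eq:esprit}
 \widehat\omega_j=-\frac{\arg\widehat z_j}{2\pi},\qquad \widehat z_1,\dots,\widehat z_n\ \text{ the eigenvalues of }\ \widehat U_\uparrow^\dagger\widehat U_\downarrow .
\end{equation}
Ordinary multi-snapshot ESPRIT uses the data matrix $Y$. For a matrix $Z$ with rows $Z_{-M},\dots,Z_M$, forward--backward smoothing~\cite{PK,HN} uses the block Toeplitz matrix
\begin{equation}\label{eq:H}
 \mathcal H(Z)=(\widetilde Z_{p-q})_{0\le p,q\le M},\qquad \widetilde Z_k=2^{-1/2}\bigl(Z_k,\ \overline{Z_{-k}}\bigr),
\end{equation}
which is the usual block Hankel matrix with its columns reordered.

Both $Y$ and $\mathcal H(Y)$ carry the noise of all $T$ snapshots into the singular value decomposition. We first compress the snapshots to $n$ columns. Fix a failure probability $0<\tau<1/2$ and put $L=n\log(N/\tau)$. Let $F$ be the unitary $N\times N$ Fourier matrix, and let $F_J$ consist of its columns with indices in $J$. The absolute constants $C_0,C_1$ are fixed in the proof of Lemma~\ref{lem:compress}.

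\medskip\noindent\textbf{Compressed ESPRIT.} If $T\le C_0L$, put $Z=Y$ and go to step 4.
\begin{enumerate}
\item Let $\widehat\nu$ be the mean of the $N-n$ smallest eigenvalues of $YY^*$. Put $\widehat K=YY^*-\widehat\nu I$ and $\widehat\lambda=C_1\widehat\nu\sqrt{L/T}$.
\item Start from any set $J$ of $n$ indices. Exchange one index for another as long as this more than doubles $\det(F_J^*\widehat KF_J+\widehat\lambda I)$.
\item Put $Z=\widehat KF_J\,(F_J^*YY^*F_J)^{-1/2}\in\C^{N\times n}$.
\item Apply \eqref{eq:esprit} to the data matrix $\mathcal H(Z)$.
\end{enumerate}
If a determinant in step 2 is not positive, or a step is undefined, the output is arbitrary.

\medskip
Our main result is that \eqref{eq:Tstar} is the true threshold and that this algorithm reaches it. Theorem~\ref{thm:main} shows that compressed ESPRIT estimates each $\omega_j$ with error about $\sqrt{v_j/T}$ once $T$ exceeds about $T_\star$. Theorem~\ref{thm:lower} shows that no estimator, biased or not, substantially improves either the error or the threshold. The factors lost do not depend on $T$, $\sigma$, $\Sigma$ or $\Delta$.

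For comparison with earlier bounds, suppose that $\Sigma\succeq\rho I$ and that the largest clump has $\ns$ points, and put
\begin{equation}\label{eq:gamma}
 \gamma=\rho\,\Omega\,\SRF^{-(2\ns-2)}/\sigma^2 .
\end{equation}
The third column below is the number of snapshots after which the bound applies and is smaller than $\Delta$. Logarithms and the dependence on $n$ are suppressed. The first three rows concern ordinary ESPRIT and are derived from the table in~\cite{HL}.
\begingroup\small
\renewcommand{\arraystretch}{1.5}\setlength{\arraycolsep}{4pt}
\[
\begin{array}{c|c|c|c}
 &\text{Noise}&\text{Snapshots to resolve}&\text{Error bound}\\ \hline
 \text{\cite[Thm.~IV.6(b)]{LZGL}}&\gamma\gtrsim1&\Omega^3\SRF^{4\ns-2}\gamma^{-1}&\sqrt{\Omega/(\gamma T)}\\
 \text{\cite[Thm.~15(1)]{Yang}}&\gamma\gtrsim\SRF^{2-2\ns}&\Omega+\Omega^3\SRF^{4\ns-2}\gamma^{-1}&\SRF^{2\ns-2}\sqrt{\Omega/(\gamma T)}\\
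 \text{\cite[Thm.~3.3]{HL}}&\gamma\gtrsim1&\Omega^3\SRF^2\gamma^{-1}&\sqrt{\Omega/(\gamma T)}\\
 \text{Corollary~\ref{cor:full}}&\text{any}&\SRF^2(\gamma^{-1}+\gamma^{-2})&\Omega^{-1}\sqrt{(\gamma^{-1}+\gamma^{-2})/T}
\end{array}
\]
\endgroup
Even the last row is pessimistic for most $\Sigma$. Theorem~\ref{thm:exponent} gives the exact power of $\SRF$ in $T_\star$ for a single clump at a fixed noise level. It is $4n-2$ for uncorrelated sources and less than $2n+2\sqrt n$ for almost every covariance.

Several ingredients are borrowed. Writing the estimated subspace as a perturbed Vandermonde basis is the idea of Huang and Liu~\cite{HL}; we apply it column by column. Step 2 is the local maximum-volume rule of rank-revealing factorizations~\cite{GE}. Selecting a few Fourier coordinates is in the spirit of beamspace processing~\cite{XSRK} and sparse principal components~\cite{JL}, although here the selected beams serve only to combine snapshots, and all $N$ rows are kept. The normalization in step 3 imitates the weights of subspace fitting~\cite{OVK}. The main new ingredient is Lemma~\ref{lem:compress}, which shows that $n$ beams chosen from the data retain the information in all $T$ snapshots, up to the stated factors.

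\section{Stability of compressed ESPRIT}

The letter $C$ denotes an absolute constant that may change from line to line, and $\lesssim$ and $\asymp$ hide absolute constants. Unmarked norms are Euclidean or spectral. From now on we assume, as in~\cite{HL}, that the frequencies are partitioned into clumps $\mathcal C_a$ of at most $\ns$ points, and we require
\begin{equation}\label{eq:geometry}
 \operatorname{dist}_\T(\mathcal C_a,\mathcal C_b)>5\ns/M\quad(a\ne b),\qquad M\ge\max\{n,100\ns\}.
\end{equation}
Nothing is assumed inside a clump. In particular, if $M\ge100n$, then every configuration satisfies \eqref{eq:geometry} with $\ns=n$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\tau<1/2$ and
\[
 \Gamma=C^{\ns}n^8\log^5(N/\tau).
\]
Consider the fixed model with any $T\ge1$, or the Gaussian model with $T>C_0L$. If
\begin{equation}\label{eq:threshold}
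 T\ge\Gamma^2\,T_\star,
\end{equation}
then, with probability at least $1-\tau$, the output of compressed ESPRIT can be labelled so that
\begin{equation}\label{eq:error}
 |\widehat\omega_j-\omega_j|_\T<\frac\Gamma6\sqrt{\frac{v_j}T}\le\frac{\delta_j}6,\qquad j=1,\dots,n .
\end{equation}
On the same event, step 2 makes $\mathcal O(n\log(2+\|\Phi A\|/\sigma))$ exchanges.
\end{theorem}

\begin{corollary}\label{cor:full}
If $n\ge2$, $\Sigma\succeq\rho I$ with $\rho>0$, and $\SRF\ge1$, then, with $\gamma$ as in \eqref{eq:gamma}, the quantities in Theorem~\ref{thm:main} satisfy
\[
 v_j\le C^\ns\Omega^{-2}(\gamma^{-1}+n\gamma^{-2}),\qquad T_\star\le C^\ns\SRF^2(\gamma^{-1}+n\gamma^{-2}).
\]
\end{corollary}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\Phi_m=(z_j^k)_{0\le k\le m}$, and let $\alpha_j$ be the distance from the $j$th column of $\Phi_{M-1}$ to the span of the other columns. For any matrix $B'$ with rows $b_1,\dots,b_n$, put $\widetilde b_k=2^{-1/2}(b_k,\overline{b_k})$ and
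\begin{equation}\label{eq:beta}
 \beta_j(B')^2=\min_{c\in\C^n,\ |c_j|=1}\ \sum_{q=0}^M\Bigl\|\sum_kc_k\widetilde b_kz_k^q\Bigr\|^2,\qquad \kappa_j(B')=\frac1{\alpha_j\beta_j(B')} .
\end{equation}
The minimum is the same for any $M+1$ consecutive values of $q$. We have $\mathcal H(\Phi B')=\Phi_MG^*$, where the $j$th column of $G$ is $(\widetilde b_j^{\,*}z_j^q)_{0\le q\le M}$. The distance from this column to the span of the others is $\beta_j(B')$. For $p=\Phi_Mc$ we have $|c_j|\le\|p\|/\alpha_j$ and $|(p^*\Phi_M)_j|\le\|p^*\Phi_MG^*\|/\beta_j(B')$. Since $\|p\|^2=\sum_j(p^*\Phi_M)_jc_j$, it follows that
\begin{equation}\label{eq:sigman}
 \|p\|\le\Bigl(\sum_j\kappa_j(B')\Bigr)\|p^*\mathcal H(\Phi B')\|,\qquad p\in\range\Phi_M .
\end{equation}

The first lemma relates these distances to the CRB. Define
\[
 \mathcal N_j=\{k:|\omega_k-\omega_j|_\T\le5\ns/M\},\qquad \ell_j=|\mathcal N_j|\le\ns,\qquad
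 \varrho_j=\frac{N^{\ell_j-1}}{(\ell_j-1)!}\prod_{k\in\mathcal N_j\setminus\{j\}}|z_j-z_k| .
\]

\begin{lemma}\label{lem:crb}
With $B$ as in \eqref{eq:B},
\[
 \alpha_j\ge C^{-\ns}\sqrt N\varrho_j,\qquad
 C^{-\ns}\le N\varrho_j\,\beta_j(B)\,\frac{\sqrt{v_j}}\sigma\le C^{\ns}.
\]
In particular, $\kappa_j(B)\le C^\ns\sqrt{Nv_j}/\sigma$.
\end{lemma}
The proof is given in Appendix~\ref{app:geometry}.

For a sequence $x=(x_0,\dots,x_{m-1})$ of scalars or vectors, put $\zeta_l=e^{2\pi il/m}$ and
\[
 \check x_l=m^{-1/2}\sum_p\zeta_l^{-p}x_p,\qquad \|x\|_\W=\sum_{l=0}^{m-1}\|\check x_l\| .
\]
This norm is invariant under cyclic shifts, and it dominates both $\|x\|$ and $\sqrt m\max_p\|x_p\|$. The next lemma, proved in Appendix~\ref{app:tech}, says that exponential sums are compressible in the Fourier basis however close their frequencies are.

\begin{lemma}\label{lem:sparse}
There is $\mu\asymp n^2\log N$ with the following property. Let $x_p=\sum_{j=1}^nc_jz_j^p$, $p\in\mathbb Z$, have scalar or vector coefficients, and let $x=(x_0,\dots,x_{m-1})$ with $m\le N$. Then $\|x\|_\W\le\mu\|x\|$. If $m>n^2$, then also $\|x_p\|\lesssim n\,m^{-1/2}\|x\|$ for $p\in\{-1,0,m-1,m\}$.
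\end{lemma}

We measure the noise in $Z$ against a fixed set of test vectors. For $m=M+1$ and $0\le l,l'\le M$, let
\[
 c_{ll'}(k)=\frac1{M+1}\sum_{\substack{0\le p,q\le M\\ p-q=k}}\zeta_l^{-p}\zeta_{l'}^{q},\qquad |k|\le M .
\]
Let $\mathcal V\subset\C^N$ consist of the vectors $\overline{c_{ll'}(\cdot)}$ and $c_{ll'}(-\,\cdot)$, normalized to unit length. Then $|\mathcal V|\le N^2$. Put $\|\Xi\|_{\mathcal V}=\max_{x\in\mathcal V}\|x^*\Xi\|$.

The compressed matrix has about the noise of one snapshot, while its signal is almost as strong as $\sqrt T\,\Phi B$ in every direction.

\begin{lemma}\label{lem:compress}
Let $\sigma=1$ and $Q=n\mu^2$, and consider either model of Theorem~\ref{thm:main}. With probability at least $1-\tau$, the bound on the number of exchanges holds and $Z=\Phi B_c+\Xi$, where $\|\Xi\|_{\mathcal V}\lesssim\sqrt L$ and
\begin{equation}\label{eq:retain}
 \sqrt T\,\|x^*\Phi B\|\lesssim\sqrt Q\,\|x^*\Phi B_c\|+Q\sqrt L\,\|x\|\qquad\text{for all }x\in\C^N .
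\end{equation}
\end{lemma}

\begin{proof}
We begin with the fixed model. Put $X=\Phi A$ and $\psi(s)=s/(s+T)$. Since $\Phi B=KR^{-1/2}$ and $K=XX^*/T$,
\begin{equation}\label{eq:psi}
 T\|x^*\Phi B\|^2=w^*\psi(X^*X)w,\qquad w=X^*x .
\end{equation}
If $T\le C_0L$, take $B_c=A$ and $\Xi=E$. Then \eqref{eq:retain} follows from $\psi\le1$, and the noise bound follows from Lemma~\ref{lem:gauss} and a union bound over $\mathcal V$. Assume now that $T>C_0L$, and put $\lambda=\sqrt{LT}$.

\emph{Step 1: concentration.} Let $V$ have orthonormal columns spanning $\range X^*$; there are at most $n$ of them. Call a subspace of $\C^N$ \emph{small} if it is spanned by $n$ columns of $F$ and one more vector, taken from the columns of $F$ or from $\mathcal V$. There are at most $N^{n+3}$ small subspaces. By Lemmas~\ref{lem:gauss} and~\ref{lem:floor}, with probability at least $1-\tau/2$,
\begin{equation}\label{eq:event}
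 \|U^*EV\|\lesssim\sqrt L,\qquad \|U^*(EE^*-\widehat\nu I)U\|\lesssim\lambda,\qquad |\widehat\nu-T|\lesssim\lambda
\end{equation}
for an orthonormal basis $U$ of every small subspace. We work on this event. If $x$ lies in a small subspace, then
\[
 \bigl|x^*\widehat Kx-\|X^*x\|^2\bigr|\le C\sqrt L\,\|x\|\|X^*x\|+C\lambda\|x\|^2\le\tfrac12\|X^*x\|^2+C'\lambda\|x\|^2 .
\]
Choose $C_1=4C'$, and take $C_0$ so large that $T/2\le\widehat\nu\le2T$ and $C'\lambda\le T/4$. Then, on every small subspace,
\begin{equation}\label{eq:forms}
 x^*(\widehat K+\widehat\lambda I)x\asymp\|X^*x\|^2+\lambda\|x\|^2,\qquad \|Y^*x\|^2\asymp\|X^*x\|^2+T\|x\|^2 .
\end{equation}
All determinants in step 2 therefore lie between $(\lambda/C)^n$ and $C^n(\|X\|^2+\lambda)^n$. This bounds the number of exchanges.

\emph{Step 2: the selected rows control $X$.} Let $J$ be the final set, and put $X_J=F_J^*X$ and $P=X_J^*X_J$. For $l\notin J$ let $J'=J\cup\{l\}$, and let $S$ be the inverse of the positive definite matrix $F_{J'}^*(\widehat K+\widehat\lambda I)F_{J'}$. By Cramer's rule, the stopping criterion says that $S_{ii}\le2S_{ll}$ for $i\in J$. Since $\rank X\le n$, some unit vector in $\range F_{J'}$ is annihilated by $X^*$. So \eqref{eq:forms} gives $(2n+1)S_{ll}\ge\operatorname{tr}S\gtrsim1/\lambda$.

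Let $r$ be the $l$th column of $S$ divided by $S_{ll}$. Then $r_l=1$, $|r_i|^2\le S_{ii}/S_{ll}\le2$, and
\[
 \|X^*F_{J'}r\|^2\lesssim r^*S^{-1}r=1/S_{ll}\lesssim n\lambda .
\]
Hence $|(F^*Xw)_l|^2\lesssim n(\|X_Jw\|^2+\lambda\|w\|^2)$ for all $w\in\C^T$, and the same is trivially true for $l\in J$. The vector $Xw$ is an exponential sum, so Lemma~\ref{lem:sparse} yields
$\|Xw\|^2\le\|F^*Xw\|_1\|F^*Xw\|_\infty\le\mu\|Xw\|\,\|F^*Xw\|_\infty$. Thus, for some $Q'\asymp Q$ with $Q'\ge1$,
\begin{equation}\label{eq:dominate}
 X^*X\preceq Q'(P+\lambda I).
\end{equation}

\emph{Step 3: the noise in $Z$.} Put $Y_J=F_J^*Y$ and $D=Y_JY_J^*$. By \eqref{eq:forms}, $D\asymp D_0:=X_JX_J^*+TI$ as quadratic forms. We have $Z=\Phi B_c+\Xi$ with
\[
 B_c=AY_J^*D^{-1/2},\qquad \Xi=EX_J^*D^{-1/2}+(EE^*-\widehat\nu I)F_JD^{-1/2}.
\]
Here $X_J^*=VV^*X_J^*$, $\|X_J^*D^{-1/2}\|\lesssim1$ and $\|D^{-1/2}\|\lesssim T^{-1/2}$. So \eqref{eq:event} gives $\|\Xi\|_{\mathcal V}\lesssim\sqrt L$.

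\emph{Step 4: the signal in $Z$.} Let $\|x\|=1$ and $w=X^*x$, and put
\[
 a^2=w^*\psi(P)w=\|D_0^{-1/2}X_Jw\|^2 .
\]
Let $w_-$ be the component of $w$ in the spectral subspace of $P$ for $[0,\lambda]$. By \eqref{eq:dominate}, $\|w_-\|^2=x^*Xw_-\le\sqrt{2Q'\lambda}\,\|w_-\|$. Since also $\psi(\lambda)\ge\lambda/(2T)$,
\begin{equation}\label{eq:w}
 \|w_-\|^2\le2Q'\lambda,\qquad \|w\|^2\le2Q'\lambda+2Ta^2/\lambda .
\end{equation}
The function $\psi(s)=1-T/(s+T)$ is operator monotone, and $\psi(Q's)\le Q'\psi(s)$. Moreover, $\psi(s+\lambda)$ is at most $2\psi(s)$ for $s>\lambda$ and at most $2\lambda/T$ for $s\le\lambda$. Therefore \eqref{eq:psi}, \eqref{eq:dominate} and \eqref{eq:w} give
\begin{equation}\label{eq:upper-a}
 T\|x^*\Phi B\|^2\le Q'\,w^*\psi(P+\lambda I)w\le2Q'a^2+4Q'^2L .
\end{equation}
On the other hand, \eqref{eq:event} and \eqref{eq:w} give
\[
 \|D_0^{-1/2}F_J^*Ew\|^2\lesssim\frac LT\|w\|^2\lesssim QL+\sqrt{L/T}\,a^2 .
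\]
For $C_0$ large it follows that $\|D_0^{-1/2}Y_Jw\|\ge a/2-C\sqrt{QL}$. Since $\|x^*\Phi B_c\|=\|D^{-1/2}Y_Jw\|\asymp\|D_0^{-1/2}Y_Jw\|$, we obtain $a\lesssim\|x^*\Phi B_c\|+\sqrt{QL}$. Together with \eqref{eq:upper-a}, this proves \eqref{eq:retain}.

\emph{Step 5: Gaussian amplitudes.} Conditioning on $A$ proves the lemma with $\Phi B$ replaced by $K_TR_T^{-1/2}$, where $K_T=XX^*/T$ and $R_T=K_T+I$. By Lemma~\ref{lem:gauss}, with probability at least $1-\tau/2$,
\[
 K_T=\Phi\Sigma^{1/2}(I+\Theta)\Sigma^{1/2}\Phi^*,\qquad \|\Theta\|\le\epsilon:=C\sqrt{L/T},
\]
and $\epsilon^2\le1/8$ for $C_0$ large. Then $R_T\preceq2R$. As $\|\Sigma^{1/2}\Phi^*R^{-1/2}\|\le1$, for unit $x$ we get
\[
 \|x^*KR^{-1/2}\|\le\sqrt2\,\|x^*K_TR_T^{-1/2}\|+\epsilon\|K^{1/2}x\| .
\]
Distinguishing $s\ge8\epsilon^2$ from $s<8\epsilon^2$ shows that $\epsilon^2s\le\frac{s^2}{4(1+s)}+8\epsilon^4$ for $s\ge0$. So the last term is at most $\frac12\|x^*KR^{-1/2}\|+3\epsilon^2$. Since $\sqrt T\epsilon^2\lesssim\sqrt L$, \eqref{eq:retain} follows.
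\end{proof}

The last lemma is deterministic. It bounds each frequency separately, and it uses the Toeplitz structure of the noise to gain a factor $N$, up to powers of $\mu$, over an estimate by spectral norms.

\begin{lemma}\label{lem:esprit}
There is an absolute constant $C_2$ with the following property. Let $Z=\Phi B'+\Xi$, where all $\beta_j(B')>0$, and suppose that
\[
 r_j:=C_2\,n\mu^2\log N\ \kappa_j(B')\,\frac{\|\Xi\|_{\mathcal V}}{\sqrt N}\le\delta_j\qquad\text{for all }j .
\]
Then ESPRIT applied to $\mathcal H(Z)$ is well defined, and its output can be labelled so that $|\widehat\omega_j-\omega_j|_\T\le r_j$.
\end{lemma}

\begin{proof}
Write $\widehat H=\mathcal H(Z)=H+\mathcal E$, with $H=\Phi_MG^*$ and $\mathcal E=\mathcal H(\Xi)$, and drop $B'$ from the notation. In the Fourier basis, the $(l,l')$ block of $\mathcal E$ is $\sum_kc_{ll'}(k)\widetilde\Xi_k$. Summing a geometric series gives $|c_{ll'}(k)|\le(1+|l-l'|)^{-1}$, with distance taken modulo $M+1$. So this block has norm at most $\sqrt N\|\Xi\|_{\mathcal V}/(1+|l-l'|)$. Taking row and column sums, and using Schur's test, we see that $\mathcal E$ and $\mathcal E^*$ have operator norm at most
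\[
 \varepsilon:=C\sqrt N\log N\,\|\Xi\|_{\mathcal V}
\]
for both $\|\cdot\|_\W$ and $\|\cdot\|$. Put $\theta=\varepsilon\sum_j\kappa_j$. Since $\delta_j\le2/N$, the hypothesis gives $\theta\le\mu\theta\le1/100$ for $C_2$ large.

\emph{Step 1: the singular subspaces.} Let $\widehat{\mathcal U}$ and $\widehat{\mathcal W}$ be the leading $n$-dimensional left and right singular subspaces of $\widehat H$. By \eqref{eq:sigman} and Weyl's inequality, $\sigma_n(\widehat H)>0$ and $\sigma_{n+1}(\widehat H)\le\varepsilon\le2\theta\sigma_n(\widehat H)$. Hence every unit $u\in\widehat{\mathcal U}$ can be written as
\begin{equation}\label{eq:uw}
 u=Hw+\mathcal Ew,\qquad w\in\widehat{\mathcal W},\quad \varepsilon\|w\|\le2\theta,\quad\|Hw\|\le2,
\end{equation}
and the symmetric statement holds for $\widehat H^*$. Let $\widehat\mu$ be the largest $\W$-norm of a unit vector in $\widehat{\mathcal U}$ or $\widehat{\mathcal W}$. The ranges of $H$ and $H^*$ consist of exponential sums, so Lemma~\ref{lem:sparse} and \eqref{eq:uw} give $\widehat\mu\le2\mu+2\theta\widehat\mu$. Thus $\widehat\mu\le3\mu$.

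\emph{Step 2: approximate shift invariance.} In this step assume $N\ge C\mu^2$ with $C$ large. Let $\mathsf P$ be the cyclic shift, $(\mathsf Px)_p=x_{p-1}$, acting on scalar or block sequences. Let $\iota$ be the least number such that
\[
 |x^*\mathsf Pu|\le\iota\,\|x\|_\W\|u\|
\]
whenever $u\in\widehat{\mathcal U}$ and $x\perp\widehat{\mathcal U}$, or $u\in\widehat{\mathcal W}$ and $x\perp\widehat{\mathcal W}$. We claim that $\iota\lesssim\mu/N$.

Take $u,w$ as in \eqref{eq:uw} and $x\perp\widehat{\mathcal U}$ with $\|x\|_\W=1$. Then $x'=\widehat H^*x$ is orthogonal to $\widehat{\mathcal W}$, and $\|x'\|\le\varepsilon$. The exponential sums $y=Hw$ and $y'=H^*x$ satisfy $\|y\|\le2$ and $\|y'\|\le2\varepsilon$. Consequently $\|x'\|_\W\le\|y'\|_\W+\varepsilon\le3\mu\varepsilon$. Now
\[
 x^*\mathsf Pu=x'^*\mathsf Pw+x^*(\mathsf PH-H\mathsf P)w+x^*(\mathsf P\mathcal E-\mathcal E\mathsf P)w .
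\]
The first term has modulus at most $3\mu\varepsilon\|w\|\iota\le6\mu\theta\iota$.

In the second term, the two non-cyclic shifts both contribute $x^*\Phi_M\diag(z_j^{-1})G^*w$ and cancel. What remains is
\[
 x_0^*(y_M-y_{-1})-(y'_0-y'_{M+1})^*w_M .
\]
By Lemma~\ref{lem:sparse} and Step 1, this is $\lesssim(n+n\varepsilon\mu\|w\|)/N\lesssim\mu/N$ in modulus.

Since $\mathcal E$ is block Toeplitz, $\Theta=\mathsf P\mathcal E-\mathcal E\mathsf P$ vanishes outside row $0$ and block column $M$. So the third term equals
\[
 x_0^*(\Theta w)_0+(\Theta^*x)_M^*w_M-x_0^*\Theta_{0M}w_M ,
\]
and each summand has modulus at most $2\varepsilon\|w\|_\W/(M+1)\lesssim1/N$.

The same argument applies to the block Toeplitz matrix $\widehat H^*=G\Phi_M^*+\mathcal E^*$. Therefore $\iota\le6\mu\theta\iota+C\mu/N$, which proves the claim.

\emph{Step 3: a perturbed Vandermonde basis.} By the symmetric form of \eqref{eq:uw}, each unit vector of $\widehat{\mathcal W}$ is within $2\theta$ of $\range G$. So the orthogonal projection $\widehat{\mathcal W}\to\range G$ is a bijection whose inverse has norm at most $2$. Let $e_j$ be the $j$th coordinate vector. The solution of $G^*w=e_j$ in $\range G$ has norm $1/\beta_j$, so there is a solution $w_j\in\widehat{\mathcal W}$ with $\|w_j\|\le2/\beta_j$. Writing $\phi_j$ for the columns of $\Phi_M$, we obtain a basis $\widehat Hw_j=\phi_j+\mathcal Ew_j$ of $\widehat{\mathcal U}$.

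For $u=\sum_jc_j(\phi_j+\mathcal Ew_j)\ne0$ put $y=\Phi_{M-1}c$. Then $|c_j|\le\|y\|/\alpha_j$, whence $\|u_\uparrow-y\|\le2\theta\|y\|$. Thus $\widehat U_\uparrow$ has full column rank, and $|u_\uparrow^*y|\ge\frac12\|u_\uparrow\|\|y\|$. Expanding $y$ gives
\begin{equation}\label{eq:somej}
 |u_\uparrow^*(\phi_j)_\uparrow|\ge\frac{\alpha_j}{2n}\|u_\uparrow\|\qquad\text{for some }j .
\end{equation}

\emph{Step 4: the eigenvalues.} If $\widehat z$ is an eigenvalue in \eqref{eq:esprit}, then $\widehat U_\uparrow^*(\widehat U_\downarrow-\widehat z\,\widehat U_\uparrow)$ is singular. So there is a unit $u\in\widehat{\mathcal U}$ such that the functional $g(x)=u_\uparrow^*(x_\downarrow-\widehat zx_\uparrow)$ vanishes on $\widehat{\mathcal U}$. We claim that
\begin{equation}\label{eq:key}
 |g(\mathcal Ew)|\lesssim(1+|\widehat z|)\frac{\mu^2\varepsilon}N\|u_\uparrow\|\|w\|,\qquad w\in\widehat{\mathcal W}.
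\end{equation}
If $N\lesssim\mu^2$, this follows from $\|\mathcal E\|\le\varepsilon$. Otherwise Step 2 applies, and $\|u_\uparrow\|\ge1/2$ by Step 1. Let $x$ be the component of $\mathcal Ew$ orthogonal to $\widehat{\mathcal U}$. Step 1 gives $\|x\|_\W\le6\mu\varepsilon\|w\|$, and $u^*x=0$ gives
\[
 g(\mathcal Ew)=g(x)=\overline{x^*\mathsf Pu}-\overline{u_M}\,(x_0-\widehat zx_M).
\]
Now \eqref{eq:key} follows from $\iota\lesssim\mu/N$, $|u_M|\lesssim\mu/\sqrt N$ and $|x_p|\lesssim\|x\|_\W/\sqrt N$.

For the index $j$ in \eqref{eq:somej},
\[
 0=g(\phi_j+\mathcal Ew_j)=(z_j-\widehat z)\,u_\uparrow^*(\phi_j)_\uparrow+g(\mathcal Ew_j).
\]
For $C_2$ large this yields $|\widehat z-z_j|\le\frac14r_j(1+|\widehat z|)$, and hence $|\widehat z-z_j|\le r_j$. So all eigenvalues lie in the discs $\{|z-z_j|\le r_j\}$. These discs avoid $0$, and they are disjoint because $|z_j-z_k|\ge4|\omega_j-\omega_k|_\T$.

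The same holds with $\Xi$ replaced by $t\,\Xi$, $0\le t\le1$. The gap between the singular values makes the eigenvalues continuous in $t$, and at $t=0$ they are the $z_j$. Hence each disc contains exactly one eigenvalue. Taking arguments completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescaling $Y$ changes neither the output nor $v_j$, so let $\sigma=1$. We work on the event of Lemma~\ref{lem:compress}. For $p\in\C^{M+1}$ and any matrix $Z'$ with $N$ rows,
\[
 \|p^*\mathcal H(Z')\|^2=\frac12\sum_{i=1}^{2(M+1)}\|x_i^*Z'\|^2,
\]
where the $x_i\in\C^N$ are the zero-padded translates of $p$ and of its conjugate reflection. Summing the squares of \eqref{eq:retain} over the $x_i$ gives
\[
 T\|p^*\mathcal H(\Phi B)\|^2\lesssim Q\|p^*\mathcal H(\Phi B_c)\|^2+Q^2LN\|p\|^2 .
\]
By Lemma~\ref{lem:crb} and \eqref{eq:threshold},
\[
 Q\sqrt{\frac{LN}T}\sum_j\kappa_j(B)\le C^\ns Q\sqrt L\,N\sum_j\sqrt{\frac{v_j}T}\le\frac{C^\ns nQ\sqrt L}\Gamma .
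\]
The right side is as small as we wish when the constant in $\Gamma$ is large. By \eqref{eq:sigman}, the term $Q^2LN\|p\|^2$ can then be absorbed for all $p\in\range\Phi_M$. For such $p$, the row vector $p^*\Phi_M$ is arbitrary. So \eqref{eq:beta} gives $\beta_j(B_c)\gtrsim\sqrt{T/Q}\,\beta_j(B)>0$. The radii in Lemma~\ref{lem:esprit} therefore satisfy
\[
 r_j\le C^\ns n\mu^2\log N\,\sqrt{QL}\,\sqrt{v_j/T}<\frac\Gamma6\sqrt{v_j/T}\le\frac{\delta_j}6,
\]
because $n\mu^2\log N\sqrt{QL}\lesssim n^8\log^5(N/\tau)$. Lemma~\ref{lem:esprit} now proves \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
The $i$th nearest neighbour of $\omega_j$ is at distance at least $i\Delta/2$, so $\varrho_j\ge(2N\Delta)^{\ell_j-1}\ge\SRF^{1-\ns}$. Put $S=\Sigma^{1/2}\Phi^*\Phi\Sigma^{1/2}/\sigma^2$. Since $\sigma_{\min}(\Phi)^2\ge\min_j\alpha_j^2/n$, Lemma~\ref{lem:crb} gives $\lambda_{\min}(S)\ge C^{-\ns}\gamma/n$. From $BB^*=\Sigma^{1/2}S(I+S)^{-1}\Sigma^{1/2}$ we obtain
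\[
 \beta_j(B)^2\ge(M+1)\lambda_{\min}(BB^*)\ge C^{-\ns}N\rho/(1+n/\gamma).
\]
It remains to use $v_j\le C^\ns\sigma^2/(N\varrho_j\beta_j(B))^2$ and $\delta_j\ge\Delta$.
\end{proof}

\section{Snapshot complexity}

Throughout this section we use the Gaussian model. The following converse to Theorem~\ref{thm:main} holds at each individual parameter $(\omega,\Sigma,\sigma)$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Fix $T\ge1$ and an index $j$, and put
\[
 r_j=\min\bigl\{\delta_j/6,\ C^{-\ns}\sqrt{v_j/T}\bigr\},\qquad r_k=\delta_k/6\quad(k\ne j).
\]
There is a parameter $(\omega',\Sigma',\sigma)$ with $|\omega_k'-\omega_k|_\T\le\delta_k/3$ for all $k$ and $\rank\Sigma'\le\rank\Sigma$ such that the following holds. For every estimator returning $n$ points, under at least one of the two parameters, with probability at least $2/5$ there is a $k$ for which no returned point lies at distance less than $r_k$ from the $k$th true frequency.

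In particular, if $T\le C^{-2\ns}T_\star$ and $j$ attains the maximum in \eqref{eq:Tstar}, this holds with $r_k=\delta_k/6$ for all $k$.
\end{theorem}

The second parameter comes from the next lemma, which is proved in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:deform}
For each $j$ there are $0<t_*<\infty$ and frequencies $\omega_k(t)$, $0\le t\le t_*$, with $|\omega_k(t)-\omega_k|_\T\le\delta_k/3$ for all $k$, and with equality for some $k$ at $t=t_*$, such that
\[
 |\omega_j(t)-\omega_j|_\T\ge2^{-\ns}t,\qquad \|(I-\Pi_t)\Phi B\|_\F\le C^\ns\,t\sigma/\sqrt{v_j}.
\]
Here $\Pi_t$ is the orthogonal projection onto the range of the Vandermonde matrix $\Phi(t)$ of $\omega(t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma=1$. Take $t=\min\{t_*,C_3^{-\ns}\sqrt{v_j/T}\}$ and $\omega'=\omega(t)$, and write $\Pi^\perp=I-\Pi_t$. For a large absolute constant $C_3$, Lemma~\ref{lem:deform} gives
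\[
 \epsilon:=\|\Pi^\perp KR^{-1/2}\|_\F\le\frac1{20\sqrt T}.
\]
Define $\Sigma'$ by $\Phi(t)\Sigma'\Phi(t)^*=\Pi_tK\Pi_t$, and put $R'=\Pi_tK\Pi_t+I$. Then $\Sigma'\succeq0$, $\rank\Sigma'\le\rank\Sigma$, and
\[
 R-R'=\Pi^\perp K+K\Pi^\perp-\Pi^\perp K\Pi^\perp .
\]
The number $b=\|\Pi^\perp K\Pi^\perp\|_\F$ satisfies $b\le\epsilon\|R^{1/2}\Pi^\perp\|\le\epsilon\sqrt{1+b}$, so $b\le2\epsilon$. As $R\succeq I$, the eigenvalues $\lambda_i$ of $R^{-1/2}(R'-R)R^{-1/2}$ obey $\sum_i\lambda_i^2\le16\epsilon^2$. The Kullback--Leibler divergence between the two laws of $Y$ is therefore
\[
 T\sum_i\bigl(\lambda_i-\log(1+\lambda_i)\bigr)\le16T\epsilon^2\le\frac1{25}.
\]
By Pinsker's inequality their total variation distance is less than $1/5$. This survives a small perturbation of a factor of $\Sigma'$, which makes its diagonal positive while keeping its rank at most $\rank\Sigma$.

For $C$ large, Lemma~\ref{lem:deform} gives $|\omega_k'-\omega_k|_\T\ge2r_k$ for some $k$; if $t<t_*$, one can take $k=j$. Suppose that one set of $n$ points were successful for both parameters. The $n$ open arcs of radius $\delta_k/2$ about the $\omega_k$ are disjoint, so each would contain exactly one point. That point would be closer than $r_k$ to both $\omega_k$ and $\omega_k'$, for every $k$, which is impossible. The two success events are thus disjoint, and their probabilities under the respective laws sum to at most $6/5$.
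\end{proof}

\subsection{Correlated sources}

By Theorems~\ref{thm:main} and~\ref{thm:lower}, finding the snapshot complexity amounts to computing $T_\star$. We do this for a shrinking clump at a fixed noise level. Let
\[
 \omega_k=\omega_0+\Delta x_k,\qquad k=1,\dots,n,
\]
where $n\ge2$ and the $x_k$ are fixed real numbers with minimum gap $1$. Write $x^a=(x_k^a)_k\in\mathbb R^n$. Let $m(\Sigma)$ be the least integer $m\ge0$ for which the vectors
\begin{equation}\label{eq:span}
 x^a\circ\Sigma x^b,\qquad x^a\circ\overline\Sigma x^b,\qquad a,b\ge0,\quad a+b\le m,
\end{equation}
span $\C^n$. Since $x^0,\dots,x^{n-1}$ form a basis and $\Sigma$ has a positive diagonal, $m(\Sigma)\le2n-2$.

\begin{theorem}\label{thm:exponent}
Fix $x$, $\Sigma$, $\sigma$ and $M\ge100n$. As $\Delta\to0$, with constants depending on these fixed quantities,
\[
 T_\star\asymp\SRF^{\,2n+2m(\Sigma)} .
\]
\begin{enumerate}
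\item[(i)] If $\Sigma$ is diagonal, then $m(\Sigma)=n-1$.
\item[(ii)] If $1\le r\le n$ and $\Sigma=WW^*$, then for almost every $W\in\C^{n\times r}$, $m(\Sigma)$ is the least $m$ with
\begin{equation}\label{eq:count}
 2\sum_{b=0}^{\min\{m,r-1\}}(m+1-b)\ge n .
\end{equation}
For $r=n$ this is the least $m$ with $(m+1)(m+2)\ge n$, so that $m(\Sigma)<\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For small $\Delta$ we have $\delta_j\asymp\Delta$ and $\varrho_j\asymp\Delta^{n-1}$. By Lemma~\ref{lem:crb}, $T_\star\asymp\Delta^{-2n}/\min_j\beta_j(B)^2$. Since $R\asymp I$, we may replace $B$ by $\Sigma\Phi^*$, and we may take $\omega_0=0$. Then $\min_j\beta_j(B)$ is comparable to the minimum, over unit vectors $c$, of the norm of the array
\[
 f_S(q,p)=\sum_{k,l}c_kS_{kl}z_k^qz_l^p,\qquad S\in\{\Sigma,\overline\Sigma\},\quad 0\le q\le M,\quad|p|\le M .
\]
Let $m=m(\Sigma)$. Some unit $c$ annihilates the vectors \eqref{eq:span} with $a+b<m$, and Taylor expansion then gives $f_S=\mathcal O(\Delta^m)$. Conversely, take $a$ forward differences in $q$ and $b$ in $p$ at the origin, and divide by $(-2\pi i\Delta)^{a+b}$. The resulting functional of $c$ converges to $c^\top(x^a\circ Sx^b)$ as $\Delta\to0$. For $a+b\le m$ these limits have no common kernel, so the array has norm $\gtrsim\Delta^m$ for every unit $c$. This proves the first assertion.

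For diagonal $\Sigma$ the vectors \eqref{eq:span} are $\Sigma x^{a+b}$, which gives (i).

For (ii), let $V=(x^0,\dots,x^{r-1})$. For almost every $W$ the matrix $W^*V$ is invertible, so $\Sigma V$ spans $\range\Sigma$. The vectors with $b\ge r$ are then redundant, and counting the others shows that \eqref{eq:count} is necessary.

Now let $m$ satisfy \eqref{eq:count}. Spanning means that a certain polynomial in $(\Re W,\Im W)$ does not vanish, so one example suffices. Partition $\{1,\dots,n\}$ into sets $I_b,I_b'$, $0\le b<r$, each of size at most $\max\{m+1-b,0\}$. Let $G$ have columns $g_b=\mathbf 1_{I_b}+i\mathbf 1_{I_b'}$. By polynomial interpolation on each set, the vectors $x^a\circ g_b$ and $x^a\circ\overline{g_b}$ with $a+b\le m$ span $\C^n$.

This remains true after adding a small multiple of $V$ to $G$, and the multiple can be chosen so that all leading principal minors of $V^*G$ are nonzero. Factor $V^*G=\mathsf L\mathsf U$ with $\mathsf L$ lower and $\mathsf U$ upper triangular, and put $W=G\mathsf U^{-1}$. Then $\Sigma V=G\mathsf U^{-1}\mathsf L^*$, where $\mathsf U^{-1}\mathsf L^*$ is upper triangular and invertible. So $g_b$ is a combination of $\Sigma x^0,\dots,\Sigma x^b$, and the vectors \eqref{eq:span} span $\C^n$.
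\end{proof}

\begin{remark}
Six sources in a clump require $\SRF^{22}$ snapshots if they are uncorrelated, $\SRF^{16}$ for a generic covariance of rank one, and $\SRF^{14}$ for a generic covariance of full rank. In the last case the smallest nonzero eigenvalue of $K$ has order $\SRF^{-10}$, while the sample covariance fluctuates at order $T_\star^{-1/2}=\SRF^{-7}$. Compressed ESPRIT thus resolves all six frequencies while the sixth signal eigenvalue is still far below the sampling error.
\end{remark}

\section{Conclusion}

We showed that the Cram\'er--Rao bound predicts both the accuracy and the resolution threshold of multi-snapshot spectral estimation, uniformly in the noise level, the separation and the source covariance. Both are attained in polynomial time, up to the factors in Theorem~\ref{thm:main}, by applying smoothed ESPRIT to $n$ data-dependent combinations of the snapshots. These factors are large and have not been optimized, and the algorithm has not been tested numerically. It remains open whether the CRB can be reached with constant $1+o(1)$ near the same threshold, and whether the exponential dependence on $\ns$ can be removed.

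\appendix
\section{Proof of Lemmas \ref{lem:crb} and \ref{lem:deform}}\label{app:geometry}

Fix $j$ and write $\mathcal N=\mathcal N_j$, $\ell=\ell_j$ and $\beta_j=\beta_j(B)$. The rows $b_k$ of $B$ are nonzero, so $\beta_j>0$. For a polynomial $f$, let $\|f\|_\infty$ be its maximum modulus on the unit circle. By Parseval's identity, the filter $x_q\mapsto\sum_if_ix_{q+i}$ has $\ell^2$ operator norm at most $\|f\|_\infty$.

\emph{Step 1: interpolating polynomials.} The construction follows the method of Li and Liao~\cite{LL}. We use the inequality of Montgomery and Vaughan~\cite{MV}: for frequencies at mutual distance at least $d$,
\[
 \sum_{i=0}^{m-1}\Bigl|\sum_kc_kz_k^i\Bigr|^2\ge(m-1/d)\sum_k|c_k|^2 .
\]
Take $d=5\ns/M$ and $m=\lceil1.1/d\rceil$. On any such set containing $\omega_j$, there is then a polynomial of degree less than $m$ that equals $1$ at $z_j$, vanishes at the other nodes, and has coefficient norm at most $\sqrt{11/m}$. Its maximum modulus is at most $\sqrt{11}$.

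Split the nodes of the other clumps into at most $\ns$ classes, each containing at most one node per clump. Make each node of the clump of $j$ outside $\mathcal N$ a class by itself. Every class is $d$-separated after adding $\omega_j$. The product of these at most $2\ns$ interpolants is a polynomial $\chi$ with
\[
 \chi(z_j)=1,\qquad \chi(z_k)=0\ \ (k\notin\mathcal N),\qquad \deg\chi\le0.44M,\qquad\|\chi\|_\infty\le11^\ns .
\]
Let $s=\lfloor M/(10\ns)\rfloor\ge M/(11\ns)$. For $k\in\mathcal N$ we have $s|\omega_k-\omega_j|_\T\le1/2$, so $|z_j^s-z_k^s|\ge\frac2\pi s|z_j-z_k|$. Using $(\ns)^{\ell-1}\le e^\ns(\ell-1)!$, we find that
\[
 f(z)=\chi(z)\prod_{k\in\mathcal N\setminus\{j\}}\frac{z^s-z_k^s}{z_j^s-z_k^s}
 \qquad\text{satisfies}\qquad \deg f\le0.54M,\quad \|f\|_\infty\le C^\ns/\varrho_j .
\]
It equals $1$ at $z_j$ and vanishes at all other nodes. With $m_0=\lceil M/4\rceil$, the polynomial $f(z)\,m_0^{-1}\sum_{i<m_0}(z/z_j)^i$ takes the same values at the nodes. It has degree less than $M$ and coefficient norm at most $\|f\|_\infty/\sqrt{m_0}$. Pairing it with the columns of $\Phi_{M-1}$ proves $\alpha_j\ge C^{-\ns}\sqrt N\varrho_j$.

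\emph{Step 2: the upper bound on $v_j$.} Let $h\in\mathbb R^n$ with $h_j=1$, and put $Z=(I-\Pi)\dot\Phi\diag(h)B$. Because $h$ is real, the extended rows in \eqref{eq:H} have the form
\[
 \widetilde Z_q=\sum_k(-2\pi iq\,h_k\widetilde b_k+b_k')z_k^q
\]
for some row vectors $b_k'$, and their total norm is $\|Z\|_\F$. The polynomial $g(z)=f(z)((z/z_j)^{m_0}-1)$ has degree at most $M$, vanishes at every node, and satisfies $z_jg'(z_j)=m_0$. Filtering $\widetilde Z$ by $g$ gives the sequence
\[
 -2\pi i\sum_kh_kz_kg'(z_k)\widetilde b_kz_k^q,\qquad -M\le q\le0 .
\]
By \eqref{eq:beta}, $2\pi m_0\beta_j\le2\|f\|_\infty\|Z\|_\F$. So \eqref{eq:crb} yields
\begin{equation}\label{eq:vupper}
 N\varrho_j\beta_j\le C^\ns\sigma/\sqrt{v_j}.
\end{equation}

\emph{Step 3: a localized minimizer.} Let $c^0$ attain the minimum in \eqref{eq:beta}. Put $c_k=c_k^0\chi(z_k)$ and $u_q=\sum_{k\in\mathcal N}c_k\widetilde b_kz_k^q$. Then $|c_j|=1$, and filtering by $\chi$ gives $\sum_{0\le q\le M/2}\|u_q\|^2\le C^\ns\beta_j^2$. We extend this, by an extrapolation argument of Tur\'an type, to
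\begin{equation}\label{eq:extrap}
 \sum_{|q|\le M}\|u_q\|^2\le C^\ns\beta_j^2 .
\end{equation}
For unimodular $\xi_1,\dots,\xi_\ell$ and $m\ge0$, Newton's interpolation formula shows that the remainder of $\xi^m$ modulo $\prod_k(\xi-\xi_k)$ has coefficients of total modulus at most $\sum_{i<\ell}\binom mi2^i\le3^m$. Hence every exponential sum $y$ with $\ell$ unimodular nodes satisfies
\[
 \|y_m\|\le3^{|m|+\ell}\max_{0\le i<\ell}\|y_i\|,\qquad m\in\mathbb Z,
\]
where negative $m$ is handled by reversing the index. Apply this to $y_m=u_{q_0+s'm}$, with $s'=\lfloor M/(2\ell)\rfloor$ and $0\le q_0<s'$. Every $|q|\le M$ is reached with $|m|\le4\ell$. The indices $q_0+s'i$ with $0\le i<\ell$ are distinct and lie in $[0,M/2]$. Summing over $q_0$ and $m$ proves \eqref{eq:extrap}.

\emph{Step 4: moving the nodes.} Let $p(z)=\prod_{k\in\mathcal N}(z-z_k)$ and $D_k=z_kp'(z_k)$. Conjugating each factor shows that $D_k/\overline{D_k}=\upsilon z_k^\ell$, where $\upsilon=(-1)^{\ell-1}\prod_{l\in\mathcal N}z_l$. Multiply $c$ by a unimodular number so that $c_j/D_j>0$. Put $h_k=|D_j|\Re(c_k/D_k)$ for $k\in\mathcal N$, and $h_k=0$ otherwise. Then $h_j=1$. The polynomial
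\[
 p_t(z)=p(z)\Bigl(1+i\pi t\sum_{k\in\mathcal N}h_k\frac{z+z_k}{z-z_k}\Bigr),\qquad t\ge0,
\]
has degree $\ell$ and leading coefficient $a_t=1+i\pi t\sum_kh_k$. For $k\in\mathcal N$,
\begin{equation}\label{eq:ptz}
 p_t(z_k)=2\pi it\,h_kD_k=\pi it\,|D_j|\,(c_k+\upsilon\overline{c_k}z_k^\ell).
\end{equation}
At $z=e^{-2\pi i\omega}$, $p_t$ is a nonvanishing multiple of the real analytic, real-valued function
\[
 \prod_{k\in\mathcal N}\sin\pi(\omega-\omega_k)\ \Bigl(1-\pi t\sum_{k\in\mathcal N}h_k\cot\pi(\omega-\omega_k)\Bigr).
\]
So simple zeros on the unit circle stay on the circle under small changes of $t$.

Let $t_*>0$ be the first time at which $p_t$ fails to have a zero $\omega_k(t)$ in each open arc $|\omega-\omega_k|<\delta_k/3$, $k\in\mathcal N$. The closed arcs are disjoint. If $t_*$ is finite, then by continuity each closed arc contains one zero at $t=t_*$, and one of these zeros is an endpoint. For $k\notin\mathcal N$ put $\omega_k(t)=\omega_k$. Implicit differentiation gives $\omega(t)=\omega+th+\mathcal O(t^2)$.

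Let $t\le t_*$ and $z_k(t)=e^{-2\pi i\omega_k(t)}$. From $p_t(0)=\overline{a_t}\,p(0)$ we get $\prod_{k\in\mathcal N}z_k(t)/z_k=\overline{a_t}/a_t$. Since $\Re a_t=1$, it follows that $|\arg a_t|\le\pi\ell/(3\Omega)$, and so $1\le|a_t|\le2$. Also $|z_j-z_k(t)|\le2|z_j-z_k|$ for $k\ne j$. Hence
\[
 2\pi t|D_j|=|p_t(z_j)|\le2^\ell|D_j|\cdot2\pi|\omega_j(t)-\omega_j|_\T .
\]
This proves $|\omega_j(t)-\omega_j|_\T\ge2^{-\ns}t$, and in particular $t_*<\infty$.

\emph{Step 5: the cost of the move.} Subtract from $\sum_{k\in\mathcal N}b_kz_k^q$ the exponential sum with nodes $z_k(t)$, $k\in\mathcal N$, that agrees with it at $q=-M,\dots,-M+\ell-1$. Call the difference $d_q$, $|q|\le M$. Then $\|(I-\Pi_t)\Phi B\|_\F\le\|d\|_\F$. Filtering $d$ by $p_t$ gives
\[
 g_q=\sum_{k\in\mathcal N}p_t(z_k)b_kz_k^q,\qquad -M\le q\le M-\ell .
\]
By \eqref{eq:ptz}, $\|g_q\|\le\sqrt2\pi t|D_j|(\|u_q\|+\|u_{-q-\ell}\|)$. So \eqref{eq:extrap} gives $\|g\|_\F\le C^\ns t|D_j|\beta_j$.

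The first $\ell$ values of $d$ vanish, so solving the recurrence gives
\[
 d_q=a_t^{-1}\sum_{i=-M}^{q-\ell}\mathsf h_{q-\ell-i}\,g_i ,
\]
where $\mathsf h_m$ is the complete homogeneous symmetric polynomial of degree $m$ in the $z_k(t)$, $k\in\mathcal N$. For the indices that occur, $|\mathsf h_m|\le\binom{m+\ell-1}{\ell-1}\le N^{\ell-1}/(\ell-1)!$. Young's inequality now yields
\begin{equation}\label{eq:cost}
 \|(I-\Pi_t)\Phi B\|_\F\le C^\ns\,t\,N\varrho_j\beta_j .
\end{equation}
Together with \eqref{eq:vupper}, this completes the proof of Lemma~\ref{lem:deform}.

Finally, $(I-\Pi_t)\Phi=(I-\Pi_t)(\Phi-\Phi(t))$. Dividing \eqref{eq:cost} by $t$ and letting $t\to0$ gives $\|(I-\Pi)\dot\Phi\diag(h)B\|_\F\le C^\ns N\varrho_j\beta_j$. By \eqref{eq:crb}, this is the remaining inequality of Lemma~\ref{lem:crb}. \qed

\subsection{Technical lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
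We use Hal\'asz's lemma, whose sharp form is proved in~\cite{LSV}: for each $s\ge1$ there is a polynomial $g$ of degree at most $s$ with $g(0)=1$, $g(1)=0$ and $\|g\|_\infty\le e^{2/s}$. Endpoint estimates of the following kind are known in the continuous setting~\cite{Erd}.

Let $m>n^2$, $s=\lfloor(m-1)/n\rfloor$ and $f(z)=\prod_jg(z/z_j)$. Then $\deg f<m$, $f(0)=1$, and
\[
 \sum_{i\ge1}|f_i|^2\le e^{4n/s}-1\lesssim n^2/m .
\]
Since $f$ vanishes at the nodes, $x_p=-\sum_{i\ge1}f_ix_{p+i}$. The Cauchy--Schwarz inequality proves the endpoint bound for $p=-1,0$, and reversing the index proves it for $p=m-1,m$.

If $m\le n^2$, then $\|x\|_\W\le\sqrt m\|x\|\le n\|x\|$. Otherwise let $\mathsf S$ be the shift $y_p\mapsto y_{p+1}$ on the $n$-dimensional space of scalar exponential sums, with the norm of $(y_0,\dots,y_{m-1})$. Since $\|\mathsf Sy\|^2-\|y\|^2=|y_m|^2-|y_0|^2$, polar decomposition shows that $\mathsf S$ is within $\epsilon=Cn^2/m$ of a unitary operator. Let $d_l$ be the distance from $\zeta_l$ to the at most $n$ eigenvalues of that operator.

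If $d_l\ge2\epsilon$, a scalar sum $x$ can be written as $(\mathsf S-\zeta_l)y$ with $\|y\|\le2\|x\|/d_l$. The sum defining $\check x_l$ then telescopes, and
\[
 |\check x_l|=m^{-1/2}|y_m-y_0|\lesssim\frac{n\|x\|}{m\,d_l}.
\]
Applied to each coordinate, the same bound holds for vector-valued sums. These indices $l$ contribute $\lesssim n^2\log N\,\|x\|$ to $\|x\|_\W$. There are $\lesssim n^3$ other indices, and by Cauchy--Schwarz they contribute $\lesssim n^{3/2}\|x\|$.
\end{proof}

The following standard estimate is \cite[Theorem~4.6.1]{Ver}, in the covariance form proved there, applied to the stacked real and imaginary parts.

\begin{lemma}\label{lem:gauss}
If $G\in\C^{p\times q}$ has i.i.d.\ $\mathcal N_\C(0,1)$ entries and $u>0$, then with probability at least $1-2e^{-u}$,
\[
 \|GG^*-qI\|\lesssim\sqrt{q(p+u)}+p+u .
\]
\end{lemma}

\begin{lemma}\label{lem:floor}
In the fixed model with $\sigma=1$ and $T\ge L$, we have $|\widehat\nu-T|\lesssim\sqrt{LT}$ with probability at least $1-\tau/4$.
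\end{lemma}

\begin{proof}
Let $V$ have orthonormal columns spanning $\range(\Phi A)^*$, and put $E'=E(I-VV^*)=Y(I-VV^*)$. Then $YY^*\succeq E'E'^*$ and $(I-\Pi)Y=(I-\Pi)E$. The variational principle for sums of eigenvalues gives
\[
 \|E'\|_\F^2-n\|E\|^2\le(N-n)\widehat\nu\le\|(I-\Pi)E\|_\F^2 .
\]
Apply Lemma~\ref{lem:gauss} with $u=\log(24/\tau)$ to $E$, and with $p=1$ to the two Frobenius norms. With probability at least $1-\tau/4$,
\begin{gather*}
 \|E\|^2\le T+C\bigl(\sqrt{T(N+u)}+N+u\bigr),\qquad \|E'\|_\F^2\ge N(T-n)-C\bigl(\sqrt{NTu}+u\bigr),\\
 \|(I-\Pi)E\|_\F^2\le(N-n)T+C\bigl(\sqrt{NTu}+u\bigr).
\end{gather*}
Since $n\le N/2$, these bounds give $|\widehat\nu-T|\lesssim n+u+\sqrt{T(n+u)}\lesssim\sqrt{LT}$.
\end{proof}

\begin{thebibliography}{99}\small\raggedright
\bibitem{RK} R.~Roy and T.~Kailath. ESPRIT---estimation of signal parameters via rotational invariance techniques. \emph{IEEE Trans. Acoust. Speech Signal Process.} 37, 1989.
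\bibitem{LYSPA} P.~Liu, S.~Yu, O.~Sabet, L.~Pelkmans and H.~Ammari. Mathematical foundation of sparsity-based multi-snapshot spectral estimation. arXiv:2202.11189.
\bibitem{SN} P.~Stoica and A.~Nehorai. Performance study of conditional and unconditional direction-of-arrival estimation. \emph{IEEE Trans. Acoust. Speech Signal Process.} 38, 1990.
\bibitem{SS} P.~Stoica and K.~C. Sharman. Maximum likelihood methods for direction-of-arrival estimation. \emph{IEEE Trans. Acoust. Speech Signal Process.} 38, 1990.
\bibitem{OVK} B.~Ottersten, M.~Viberg and T.~Kailath. Analysis of subspace fitting and ML techniques for parameter estimation from sensor array data. \emph{IEEE Trans. Signal Process.} 40, 1992.
\bibitem{KB} M.~Kaveh and A.~J. Barabell. The statistical performance of the MUSIC and the minimum-norm algorithms in resolving plane waves in noise. \emph{IEEE Trans. Acoust. Speech Signal Process.} 34, 1986.
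\bibitem{Lee} H.~B. Lee. The Cram\'er--Rao bound on frequency estimates of signals closely spaced in frequency. \emph{IEEE Trans. Signal Process.} 40, 1992.
\bibitem{Smith} S.~T. Smith. Statistical resolution limits and the complexified Cram\'er--Rao bound. \emph{IEEE Trans. Signal Process.} 53, 2005.
\bibitem{BGY} D.~Batenkov, G.~Goldman and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference} 10, 2021.
\bibitem{LZ} P.~Liu and H.~Zhang. A theory of computational resolution limit for line spectral estimation. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{HLW} X.~He, P.~Liu and J.~Wang. Two-point resolution in spectral super-resolution. arXiv:2605.04601.
\bibitem{WLJC} C.~Wen, J.~Lu, Q.~Jiang and C.~K. Chui. Fisher information and the minimum mean-square error for locating closely spaced point sources. arXiv:2610.32018.
\bibitem{DELZ} Z.~Ding, E.~N. Epperly, L.~Lin and R.~Zhang. The ESPRIT algorithm under high noise: optimal error scaling and noisy super-resolution. \emph{Proc. FOCS}, 2024.
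\bibitem{FLL} A.~Fannjiang, W.~Li and W.~Liao. Optimality of Gradient-MUSIC for spectral estimation. arXiv:2504.06842.
\bibitem{FER} J.~Fuksa, J.~Eisert and I.~Roth. Estimating the generator of matrix exponential time-series. arXiv:2611.04521.
\bibitem{LZGL} W.~Li, Z.~Zhu, W.~Gao and W.~Liao. Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation. \emph{IEEE Trans. Signal Process.} 70, 2022.
\bibitem{Yang} Z.~Yang. Nonasymptotic performance analysis of ESPRIT and spatial-smoothing ESPRIT. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{HL} W.~Huang and P.~Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633.
\bibitem{PK} S.~U. Pillai and B.~H. Kwon. Forward/backward spatial smoothing techniques for coherent signal identification. \emph{IEEE Trans. Acoust. Speech Signal Process.} 37, 1989.
\bibitem{HN} M.~Haardt and J.~A. Nossek. Unitary ESPRIT: how to obtain increased estimation accuracy with a reduced computational burden. \emph{IEEE Trans. Signal Process.} 43, 1995.
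\bibitem{GE} M.~Gu and S.~C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.} 17, 1996.
\bibitem{XSRK} G.~Xu, S.~D. Silverstein, R.~H. Roy and T.~Kailath. Beamspace ESPRIT. \emph{IEEE Trans. Signal Process.} 42, 1994.
\bibitem{JL} I.~M. Johnstone and A.~Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104, 2009.
\bibitem{LL} W.~Li and W.~Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. \emph{Appl. Comput. Harmon. Anal.} 51, 2021.
\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc.} (2) 8, 1974.
\bibitem{LSV} M.~Lachance, E.~B. Saff and R.~S. Varga. Inequalities for polynomials with a prescribed zero. \emph{Math. Z.} 168, 1979.
\bibitem{Erd} T.~Erd\'elyi. Inequalities for exponential sums. \emph{Sb. Math.} 208, 2017.
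\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
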